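# The Sample Complexity of Residuals-Based Contextual Optimization with a Random Regression Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study contextual stochastic optimization when the regression function is random. Each observation is generated by one of $M$ known candidate models plus an error, and the pair (model, error) is independent of the covariates, with an arbitrary unknown law. Models and errors are bounded, and costs are bounded and Lipschitz. For every $M\neq3$, we determine the power of $1/\epsilon$ in the sample size needed for expected regret $\epsilon$, allowing factors polynomial in the dimensions and in the logarithm of the Lipschitz constant. With two candidates the power is 2, as with one. It is attained by a new scenario construction, which also yields a valid ambiguity set. With four or more candidates the power is 4, even if the model probabilities are known and all models share one zero-mean error law. The lower bound uses matching vectors from the theory of locally decodable codes. If outcomes are projected onto a convex support, the power is already 4 for one candidate. In both hard cases, there are problems on which minimizing the worst-case cost at the observed covariate, over any valid ambiguity set, has constant regret at superpolynomial sample sizes. The case of three candidates without projection remains open.

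**Keywords:** Contextual stochastic optimization; Model uncertainty; Sample complexity; Distributionally robust optimization; Matching vectors

## 1. Introduction

A contextual stochastic optimization problem has the form

$$v^\star(z):=\min_{x\in\mathcal X}\Big\{G^\star(x,z):=\mathbb E[c(x,\xi)\mid Z=z]\Big\},\tag{1}$$

where $x\in\mathcal X\subseteq\mathbb R^{d_x}$ is a decision, $\xi$ is an uncertain outcome in a closed convex set $\Xi\subseteq\mathbb R^{d_\xi}$, and $Z$ is a covariate. The law of $(Z,\xi)$ is known only through a sample $\mathcal D_N=\{(z^i,\xi^i)\}_{i=1}^N$. Sadana et al. (2025) survey the methods for this problem.

Residuals-based methods fit a regression function and add its residuals to the prediction at $z$ (Ban et al., 2019; Deng and Sen, 2022). Kannan et al. (2024, 2025) analyze the resulting empirical residuals-based sample average approximation (ER-SAA) and its distributionally robust version. If the regression function is known and the additive error is independent of $Z$, every observation supplies a scenario for every covariate. Accuracy $\epsilon$ then takes about $\epsilon^{-2}$ observations, as in classical SAA (Shapiro et al., 2014).

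Tsang et al. (2026) address uncertainty about the regression model by making the regression function random. Their model averaging formulation (ER-MA) mixes the scenario sets of several candidates. Their model-uncertainty-aware formulation (MUR-SAA) minimizes the worst-case cost over a set of such mixtures. For candidates $f_1,\dots,f_M$, each mixture is the law of

$$\operatorname{proj}_\Xi\big(f_J(z)+\varepsilon\big),\qquad (J,\varepsilon)\sim\nu,\tag{2}$$

for some distribution $\nu$ over pairs of a model and an error. Their convergence theorems assume that some candidate is correct and that the weights concentrate on the correct ones, so the mixture disappears in the limit.

This leaves two questions. How many observations are needed when no candidate is correct and the data really follow a mixture (2)? Does worst-case hedging attain that sample size? We show that the answers change abruptly between two and four candidates.

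Statistical work on mixtures of regressions with unspecified errors concentrates on identifying and estimating the components for a scalar response (Hunter and Young, 2012; Kitamura and Laage, 2018). The closest positive result we know is that of Bordes et al. (2013), who obtain root-$N$ estimators for two linear regressions when one component, including its error law, is known. We take the candidates as given, but allow multivariate outcomes, leave every error law unknown, and require neither densities nor identifiability.

The rate $N^{-1/4}$ is familiar from convex aggregation in $L^2$, where it appears only once $M$ is of order $\sqrt N$ (Tsybakov, 2003). Here it appears with four candidates whose weights are known.

### 1.1. Summary of main contributions

Let costs lie in $[-1,1]$ with Lipschitz constant $L\ge1$, and put $D:=d_x+d_\xi+\log L$. As in classical SAA bounds, $L$ is counted through its logarithm. Under Assumptions 1–2 below, the sample sizes for regret $\epsilon$ are as follows, up to logarithms. Each stated power of $\epsilon$ is optimal among bounds polynomial in $D$.

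| Setting | Best method | Worst-case hedging over a valid ambiguity set |
|---|---|---|
| $M\le2$, no projection | $\mathrm{poly}(D)\,\epsilon^{-2}$ | $\mathrm{poly}(D)\,\epsilon^{-2}$ |
| $M\ge4$, no projection | $\mathrm{poly}(D)\,\epsilon^{-4}$ | superpolynomial in $D$ |
| $M\ge1$, with projection | $\mathrm{poly}(D)\,\epsilon^{-4}$ | at least exponential in $D$ |

- For two candidates without projection, we construct signed scenarios by moving each residual along a random walk whose steps are differences between the models. The regret is of order $d_\xi\sqrt{d_x/N}$ up to logarithms, and a valid ambiguity set attains the same rate (Theorem 2).
- For any number of candidates, learning the scenario pairs $(J,\varepsilon)$ gives the rate $N^{-1/4}$, with logarithmic dependence on $M$ (Theorem 1). This upper bound uses standard tools. Our contribution is that its exponent is optimal for four candidates, in dimension $N^{o(1)}$ and with $L\le N^{1/4+o(1)}$ (Theorem 3). With projection it is optimal for one candidate, in dimension $O(\log N)$ (Theorem 4).
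- In these two hard settings, we give problems on which every valid ambiguity set leads to constant regret, although regret $N^{-1/4+o(1)}$ is attainable (Theorem 5).

### 1.2. Structure of the Paper

Section 2 defines the model. Section 3 gives the finite-sample guarantees and Section 4 the lower bounds. Section 5 lists open questions. All proofs are in Appendix A.

### 1.3. Notation

We write $[M]=\{1,\dots,M\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb B$ for the unit ball of $\mathbb R^{d_\xi}$. For a signed measure $\sigma$, $\check\sigma$ is its reflection through the origin and $\|\sigma\|_1$ is its total variation norm, so probability measures have norm one. Convolution is denoted by $*$, and $\sigma^l$ is the $l$-th convolution power, with $\sigma^0=\delta_0$. The distance $\mathrm{TV}$ is half the norm of the difference. Minimizers are chosen measurably. Throughout, $N\ge5$ and

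$$\Lambda:=\log(3LN).$$

## 2. The Random Regression Function Model

### 2.1. Assumptions and Regret

**Assumption 1.** The observations are i.i.d. The set $\mathcal X$ is a compact subset of the unit ball. The cost $c:\mathcal X\times\mathbb R^{d_\xi}\to[-1,1]$ is $L$-Lipschitz in each argument, with $L\ge1$. The candidates $f_1,\dots,f_M$ are known measurable functions with values in $\mathbb B$.

**Assumption 2.** We have $\xi=\operatorname{proj}_\Xi(f_J(Z)+\varepsilon)$, where the unobserved pair $(J,\varepsilon)$ is independent of $Z$ and has an unknown law $\nu^\star$ on $[M]\times\mathbb B$.

The pair $(J,\varepsilon)$ is drawn afresh for each observation, and the error law may differ between models. The covariate law is arbitrary. The candidates may have been fitted on separate data. "No projection" means $\Xi=\mathbb R^{d_\xi}$.

A method maps the data and a covariate to a decision $\widehat x(z)$. Its regret is

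$$\operatorname{Reg}(\widehat x):=\mathbb E\big[G^\star(\widehat x(Z),Z)-v^\star(Z)\big],$$

where the expectation is over the data and an independent covariate $Z$.

### 2.2. Scenario Distributions and Valid Ambiguity Sets

For a law $\nu$ on pairs, define

$$G_\nu(x,z):=\int c\big(x,\operatorname{proj}_\Xi(f_m(z)+e)\big)\,\nu(\mathrm dm,\mathrm de).$$

Under Assumption 2, $G^\star=G_{\nu^\star}$. ER-MA with weights $w_m$ minimizes $G_\nu$ for the law with mass $w_m/N$ on each pair $(m,\xi^i-f_m(z^i))$. Each model thus receives residuals from observations generated by the other models.

**Example 2.1.** Let $Z$ be uniform on $\{-1,1\}$, $f_1(z)=z$, $f_2(z)=-z$, $\varepsilon=0$ and $\Xi=\mathbb R$, with $J$ uniform. Then $|\xi|=1$. For any weights, the limiting ER-MA scenario distribution puts mass $1/4$ on $\{-3,3\}$. Choosing the weights well therefore does not repair the scenarios.

An *ambiguity set* is a nonempty set $\mathcal Q_N(z)$ of outcome distributions. It may depend on the data, the covariate and the cost. The *robust decision* at $z$ minimizes

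$$U_N(x,z):=\sup_{Q\in\mathcal Q_N(z)}\mathbb E_Q[c(x,\xi)].\tag{3}$$

MUR-SAA and the formulations of Kannan et al. (2024) have this form, whatever their radii.

**Definition 2.1 (Valid ambiguity set).** An ambiguity set is *valid* for a family of data laws if, under each law in the family and for each $z$,

$$\operatorname{Prob}\big(U_N(x,z)\ge G^\star(x,z)\text{ for all }x\in\mathcal X\big)\ge3/4.$$

## 3. Finite-Sample Guarantees

### 3.1. Any Number of Candidate Models

Let $\mathcal E$ be a $1/(LN)$-net of $\mathbb B$ with at most $(3LN)^{d_\xi}$ points. Set

$$\Gamma:=\log M+d_\xi\Lambda,\qquad T:=\Big\lceil\sqrt{Nd_x\Lambda/\Gamma}\Big\rceil.$$

For a list $s\in([M]\times\mathcal E)^T$, let $G_s$ be $G_\nu$ for the empirical law of the list, and let $x_s(z)$ minimize $G_s(\cdot,z)$. Choose $\widehat s$ to minimize $\sum_i c(x_s(z^i),\xi^i)$.

**Theorem 1.** *Under Assumption 1,*

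$$\operatorname{Reg}(x_{\widehat s})\le2\inf_\nu\mathbb E\sup_{x\in\mathcal X}|G^\star(x,Z)-G_\nu(x,Z)|+13\Big(\frac{d_x\Lambda\Gamma}{N}\Big)^{1/4},$$

*where the infimum is over laws on $[M]\times\mathbb B$. Under Assumption 2 the first term vanishes.*

The proof combines Maurey's sampling argument (Pisier, 1981) with empirical risk minimization. We do not claim that the search over lists is computationally efficient.

### 3.2. Two Candidate Models

Let $M=2$ and $\Xi=\mathbb R^{d_\xi}$. Given a new covariate $z^0=z$, define for $i=0,\dots,N$

$$a_i:=f_2(z^i)-f_1(z^i),\qquad\mu:=\frac1{N+1}\sum_{j=0}^N\delta_{a_j},\qquad\Delta_i:=\delta_{a_i}-\mu,\qquad\lambda:=\mu*\check\mu.$$

Let $\gamma$ be the centered Gaussian law with covariance $I/(d_\xi L^2N)$. Define the signed kernels

$$K_i:=\gamma*\gamma*\Big(\delta_0+\sum_{l=0}^{N-1}\Delta_0*\check\Delta_i*\lambda^l\Big)$$

and the objective

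$$\widehat G_N(x,z):=\frac1{N+1}\sum_{i=1}^N\int c\big(x,\,f_1(z)+\xi^i-f_1(z^i)+t\big)\,K_i(\mathrm dt).\tag{4}$$

The term $\delta_0$ gives the ER-SAA scenarios of $f_1$, slightly smoothed. The series corrects for observations generated by $f_2$ without deciding which ones they are.

The error of (4) is governed by

$$h_{i,l}:=\|\Delta_i*\mu^l*\gamma\|_1,\qquad\ell_i:=\sum_{l=0}^{N-1}h_{i,l}^2.$$

The numbers $\ell_i$ depend only on the covariates and play the role of leverages. Put

$$H:=2d_\xi\Lambda,\qquad W:=1+\sqrt{H\ell_0},\qquad\rho_N(z):=8W\sqrt{d_x\Lambda/N}.$$

Let $\mathcal Q_N(z)$ consist of the distributions (2) over all $\nu$ on $[2]\times\mathbb B$ satisfying

$$\sup_{x\in\mathcal X}|G_\nu(x,z)-\widehat G_N(x,z)|\le\rho_N(z).\tag{5}$$

If no $\nu$ satisfies (5), use all $\nu$.

**Theorem 2.** *Let $M=2$ and $\Xi=\mathbb R^{d_\xi}$, and suppose Assumptions 1–2 hold.*

*(i) For every $z$, $\nu^\star$ satisfies (5) with probability at least $1-1/N$. On this event,*

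$$G^\star(x,z)\le U_N(x,z)\le G^\star(x,z)+2\rho_N(z)\quad\text{for all }x\in\mathcal X.$$

*In particular, $\mathcal Q_N$ is valid.*

*(ii) $\mathbb E\rho_N(Z)\le24\,d_\xi\sqrt{d_x\Lambda^3/N}$.*

*(iii) Both the robust decision and the minimizer of (4) have regret at most*

$$50\,d_\xi\sqrt{d_x\Lambda^3/N}.$$

The models may cross or nearly coincide, either weight may vanish, and the errors may have atoms. The kernels depend on the cost only through $L$.

The series in $K_i$ is of the type used in backfitting (Buja et al., 1989). A termwise bound gives only $\|K_i\|_1\le4N+1$. The key fact is that the average of the $\ell_i$ is at most $H$ for *every* set of covariates. We prove this by the entropy method for random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015).

**Remark 1.** Suppose $\nu^\star$ uses two unknown members of a list of $M$ candidates. Apply Theorem 2 to each pair on half of the data, and select the policy with the smallest cost on the other half. By (A.1) below, selection adds $O(\sqrt{\log M/N})$ to the regret.

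### 3.3. Scalar Outcomes

For scalar outcomes, more candidates can be handled at the price of a factor $L$.

**Proposition 1.** *Under Assumptions 1–2 with $d_\xi=1$ and $\Xi=\mathbb R$, some method has regret at most $CL\sqrt{M\log N/N}$, where $C$ is universal.*

## 4. Lower Bounds

All lower bounds hold in the following *restricted model*. The laws of $Z$ and $J$ are fixed and known, the variables $Z,J,\varepsilon$ are mutually independent, and $\varepsilon\in\mathbb B$ has mean zero. Only the law of $\varepsilon$ is unknown.

Every problem constructed below satisfies Assumption 1, has $d_x=1$, and has a cost linear in $x$. Asymptotic notation refers to $N\to\infty$ with $r$ fixed.

### 4.1. Lower Bounds for All Methods

**Theorem 3.** *Fix an integer $r\ge1$. For each $N$, there is a problem with $M=(r+1)^2$ candidates, no projection, and*

$$d_\xi\le\exp\big(O(\sqrt{\log N}\log\log N)\big),\qquad L\le N^{1/(4r)+o(1)},$$

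*on which every method has regret at least $N^{-1/4-o(1)}$ under some law in the restricted model. For $r=1$, the four candidates are equally likely.*

For $r=1$, the regression function is $g_0+B_1g_1+B_2g_2$, with known functions $g_0,g_1,g_2$ and independent fair coins $B_1,B_2\in\{0,1\}$. One effect that is randomly present thus preserves the root-$N$ rate, by Theorem 2. Two such effects can reduce it to $N^{-1/4}$.

The proof perturbs the error law at about $\sqrt N$ frequencies. At each covariate value, all but one of these frequencies is nearly cancelled by one of the two random shifts. The arithmetic that achieves this in dimension $N^{o(1)}$ is due to Barrington et al. (1994) and Grolmusz (2000). The cancellation mechanism comes from matching vector codes (Yekhanin, 2008; Efremenko, 2012).

**Remark 2.** Dividing the cost by $L$ gives the lower bound $N^{-1/4-1/(4r)-o(1)}$ for 1-Lipschitz costs. Nine candidates therefore rule out sample size $\mathrm{poly}(d_\xi)\,\epsilon^{-2}$ even when $L=1$. Likewise, no power of $1/\epsilon$ below 4 works for all fixed $M$ when $L=1$.

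Projection causes the same loss with a single candidate.

**Theorem 4.** *For each $N$, there is a problem with $M=1$, $\Xi=\mathbb R_+^{d_\xi}$, $d_\xi=2\lceil\frac12\log_2N\rceil$ and $L=4\sqrt{d_\xi}$, on which every method has regret at least*

$$\frac1{32\sqrt{d_\xi}\,N^{1/4}}$$

*under some law in the restricted model.*

These results determine the sample size exponent. Call $a$ *achievable for $M$* if there is a constant $C$ with the following property. For every problem satisfying Assumption 1 with $M$ candidates and no projection, every $\epsilon\in(0,1)$ and every $N\ge CD^C\epsilon^{-a}$, some method has regret at most $\epsilon$ under all laws satisfying Assumption 2. Let $\alpha(M)$ be the infimum of the achievable exponents. Define $\alpha^{\rm proj}(M)$ in the same way, allowing every closed convex $\Xi$.

**Corollary 1.** *We have*

$$\alpha(1)=\alpha(2)=2,\qquad\alpha(M)=4\quad(M\ge4),\qquad\alpha^{\rm proj}(M)=4\quad(M\ge1).$$

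### 4.2. Lower Bounds for Valid Ambiguity Sets

**Theorem 5.** *In each case below, there is a problem and a law in its restricted model under which the robust decision of every ambiguity set valid for that model has the stated regret.*

*(i) For fixed $r\ge1$ and each $N$: there are $M=(r+1)^2$ candidates and no projection, $d_\xi\le\exp(O(\sqrt{\log N}\log\log N))$ and $L\le N^{1/(2r)+o(1)}$. The regret is at least $(\sqrt3/2)^r/32$.*

*(ii) For even $d_\xi$ and $N\le2^{d_\xi/2-4}$: $M=1$, $\Xi=\mathbb R_+^{d_\xi}$ and $L=4\sqrt{d_\xi}$. The regret is at least $1/8$.*

In (i), and in (ii) with $d_\xi=O(\log N)$, Theorem 1 gives regret $N^{-1/4+o(1)}$ on the same problems. The robust decision fails because (3) may use a different adversarial law at each covariate. Each of these laws is plausible, since it differs appreciably from the truth at only one rare covariate value. The argument is related to the obstruction to adaptive confidence intervals (Low, 1997).

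These bounds do not contradict Tsang et al. (2026), whose consistency results assume a single additive regression model.

## 5. Conclusion

For bounded Lipschitz costs and bounds polynomial in $D$, a regression function drawn from two known candidates has the same sample size exponent as a known function, and worst-case hedging attains it. Four candidates, or projection onto the support, double the exponent. In those cases, valid hedging at each covariate admits no polynomial sample size bound.

For three candidates without projection, we know only that $2\le\alpha(3)\le4$. The proof of Theorem 2 uses a single difference between models, whereas the proof of Theorem 3 needs two independent shifts. We have also not determined the exponents in a fixed dimension above one, or for $L=1$ and fixed $M\ge3$. Finally, it would be useful to know when the rate of Theorem 1 is attainable in polynomial time.

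## Appendix A. Mathematical Proofs

We use two standard facts. A subset of the unit ball of $\mathbb R^d$ has a $1/(LN)$-net with at most $e^{d\Lambda}$ points. Also, if each of $X_1,\dots,X_p$ is a centered average of $n$ independent variables in $[-1,1]$, then

$$\mathbb E\max_jX_j\le\sqrt{2\log p/n}.\tag{A.1}$$

### Appendix A.1. Proof of Theorem 1

*Proof.* Fix $\nu$. Draw $T$ independent pairs from $\nu$ and round their errors to $\mathcal E$, obtaining a list $s$. Projection is nonexpansive, so rounding changes each cost by at most $1/N$. Apply (A.1) to the unrounded pairs, with both signs, on a net of $\mathcal X$. For each $z$ this gives

$$\mathbb E_s\sup_x|G_s(x,z)-G_\nu(x,z)|\le2\sqrt{d_x\Lambda/T}+3/N.$$

Some fixed list satisfies this bound on average over $Z$. Minimizing an approximate objective loses at most twice the uniform error. Writing $\beta$ for the infimum in the theorem, we obtain

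$$\min_s\operatorname{Reg}(x_s)\le2\beta+4\sqrt{d_x\Lambda/T}+6/N.$$

There are at most $e^{T\Gamma}$ lists. By (A.1), empirical selection adds at most $\sqrt{2T\Gamma/N}$ in expectation.

Let $\theta=(d_x\Lambda\Gamma/N)^{1/4}$. If $\theta\ge1$, the theorem is trivial because regret is at most 2. Otherwise,

$$\sqrt{d_x\Lambda/T}\le\theta,\qquad1/N\le\theta,\qquad T\Gamma/N\le\theta^2+\Gamma/N\le2\theta^2.$$

The total is at most $2\beta+12\theta$. □

### Appendix A.2. Proof of Theorem 2

*Proof.* In Steps 1–3, condition on $z^0,\dots,z^N$. Write $\operatorname{avg}_i$ for the average over $i=0,\dots,N$.

*Step 1: the average leverage.* Let $p_l=\mu^l*\gamma$. This is a finite Gaussian mixture, so its differential entropy $\operatorname{Ent}(p_l)$ is finite. We have

$$p_{l+1}=\operatorname{avg}_i\delta_{a_i}*p_l,\qquad h_{i,l}=\|\delta_{a_i}*p_l-p_{l+1}\|_1.$$

Pinsker's inequality and translation invariance of entropy give

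$$\operatorname{avg}_ih_{i,l}^2\le2\operatorname{avg}_i\mathrm{KL}(\delta_{a_i}*p_l\,\|\,p_{l+1})=2\big[\operatorname{Ent}(p_{l+1})-\operatorname{Ent}(p_l)\big].$$

Sum over $l<N$. Since $\|a_i\|\le2$, the covariance of $\mu^N$ has trace at most $4N$. An isotropic Gaussian maximizes entropy for a given trace, so

$$\operatorname{avg}_i\ell_i\le2\big[\operatorname{Ent}(p_N)-\operatorname{Ent}(\gamma)\big]\le d_\xi\log(1+4L^2N^2)\le H.\tag{A.2}$$

The measure $\gamma*\gamma*\Delta_0*\check\Delta_i*\lambda^l$ is the convolution of $\Delta_0*p_l$ with the reflection of $\Delta_i*p_l$. Its norm is therefore at most $h_{0,l}h_{i,l}$. The Cauchy–Schwarz and Minkowski inequalities now give

$$\|K_i\|_1\le1+\sqrt{\ell_0\ell_i},\qquad\big(\operatorname{avg}_i\|K_i\|_1^2\big)^{1/2}\le W.\tag{A.3}$$

*Step 2: the bias.* Let $\nu_m=\nu^\star(\{m\}\times\cdot)$. The conditional law of $\xi-f_1(Z)$ at $z^i$ is

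$$Q_i=\nu_1+\delta_{a_i}*\nu_2.$$

Since $\operatorname{avg}_i\check\Delta_i=0$ and $\operatorname{avg}_i\check\Delta_i*\delta_{a_i}=\delta_0-\lambda$, we have

$$\operatorname{avg}_i\check\Delta_i*Q_i=(\delta_0-\lambda)*\nu_2.$$

Also $\operatorname{avg}_iQ_i=Q_0-\Delta_0*\nu_2$. The series in $K_i$ therefore telescopes:

$$\operatorname{avg}_iK_i*Q_i=\gamma*\gamma*\big(Q_0-\Delta_0*\lambda^N*\nu_2\big).\tag{A.4}$$

Integrate $c(x,f_1(z)+\cdot)$ against (A.4). The integral against $Q_0$ is $G^\star(x,z)$. The mean of (4) differs from it for three reasons:

- Smoothing by $\gamma*\gamma$ contributes at most $\sqrt{2/N}$, by Lipschitz continuity.
- The remainder in (A.4) contributes at most $h_{0,N}$. Convolution with $\mu$ does not increase norms, so $h_{0,l}$ is nonincreasing in $l$ and $h_{0,N}\le\sqrt{\ell_0/N}\le W/\sqrt N$.
- The omitted term $i=0$ contributes at most $(1+\ell_0)/(N+1)$. This is at most $W/\sqrt N$, because $\ell_0\le(N+1)H$ by (A.2).

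The bias is thus at most $4W/\sqrt N$.

*Step 3: concentration.* The summands of (4) are independent, and the $i$-th is bounded in absolute value by $\|K_i\|_1/(N+1)$. By (A.3) and Hoeffding's inequality, for each $x$,

$$\operatorname{Prob}\Big(|\widehat G_N-\mathbb E\widehat G_N|>2W\sqrt{d_x\Lambda/N}\Big)\le2e^{-2d_x\Lambda}.$$

A union bound over a $1/(LN)$-net of $\mathcal X$ has failure probability at most $2e^{-d_x\Lambda}\le1/N$. The functions $\widehat G_N$ and $G^\star$ are $LW$-Lipschitz in $x$, so passing to all of $\mathcal X$ adds at most $2W/N$.

Together with Step 2, this gives $\sup_x|\widehat G_N-G^\star|\le\rho_N(z)$, which is (5) for $\nu^\star$. Every $\nu$ satisfying (5) then has $G_\nu\le G^\star+2\rho_N(z)$. This proves (i).

*Step 4: averaging.* When $z^0$ is an independent draw of $Z$, the covariates are exchangeable. Hence (A.2) gives $\mathbb E\ell_0\le H$, and $\mathbb EW\le1+H\le3d_\xi\Lambda$. This proves (ii).

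On the event in (i), each decision in (iii) loses at most $2\rho_N(z)$. Off that event it loses at most 2. Its regret is at most $2\mathbb E\rho_N(Z)+2/N$, which proves (iii). □

### Appendix A.3. Proof of Proposition 1

*Proof.* Outcomes lie in $[-2,2]$. Extend $c(x,\cdot)$ from this interval by reflection to an 8-periodic $L$-Lipschitz function. By Parseval's identity, its Fourier coefficients satisfy $\sum_ll^2|c_l(x)|^2\le(4L/\pi)^2$. Thus

$$G^\star(x,z)=\sum_lc_l(x)q_l(z),\qquad q_l(z):=\mathbb E[e^{\mathrm i\pi l\xi/4}\mid Z=z].$$

The real and imaginary parts of $q_l$ lie in the span of the $2M$ functions $\cos(\pi lf_m/4)$ and $\sin(\pi lf_m/4)$.

For responses in $[-1,1]$ whose regression function lies in a given $p$-dimensional linear space, least squares truncated to $[-1,1]$ has mean squared error $O(p\log N/N)$ under every covariate law (Györfi et al., 2002, Theorem 11.3). This gives bounded estimates with $\mathbb E|\widehat q_l(Z)-q_l(Z)|^2=O(M\log N/N)$, uniformly in $l\ge1$.

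Set $\widehat q_0=1$ and $\widehat q_{-l}=\overline{\widehat q_l}$. Then

$$\sup_x\Big|\sum_lc_l(x)\widehat q_l(z)-G^\star(x,z)\Big|\le\frac{4L}\pi\Big(\sum_{l\ne0}\frac{|\widehat q_l(z)-q_l(z)|^2}{l^2}\Big)^{1/2}.$$

Minimizing the estimated objective and applying Jensen's inequality proves the claim. □

### Appendix A.4. A Reduction for the Lower Bounds

Consider a restricted model in which $Z$ is uniform on $[S]$. Let $P_0$ be a zero-mean error law on $\mathbb B$, and let $\mathbb E_0$ denote expectation under it. Let $\chi_1,\dots,\chi_S$ be functions of the error with

$$|\chi_i|\le1,\qquad\mathbb E_0\chi_i=0,\qquad\mathbb E_0[\varepsilon\chi_i]=0.$$

Let $\phi:\mathbb R^{d_\xi}\to[-1,1]$ be $L$-Lipschitz, and put $\psi_i=\mathbb E_0[\chi_i(\varepsilon)\mid Z,\xi]$. For $\kappa\in(0,1]$, $V\ge4$ and $\eta:=\kappa/(4\sqrt S)$, consider these conditions:

- **(H1)** $\mathbb E_0[\psi_i^2\mid Z=j]\le\eta^2$ whenever $i\ne j$.
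- **(H2)** $\mathbb E_0[\phi(\xi)\mid Z=j]=0$ and $\kappa_j:=\mathbb E_0[\chi_j(\varepsilon)\phi(\xi)\mid Z=j]\ge\kappa$ for all $j$.
- **(H3)** At least $7/8$ of the vectors $b\in\{-1,1\}^S$ satisfy $\|\sum_ib_i\chi_i\|_\infty\le V\sqrt S$.

**Lemma 1.** *Suppose (H1)–(H3) hold.*

*(i) If $S^2\ge N$ and $c(x,\xi)=x\phi(\xi)$ on $\mathcal X=[-1,1]$, every method has regret at least $\kappa/(8V\sqrt S)$ under some law in the restricted model.*

*(ii) If $S\ge16N$ and $c(x,\xi)=\frac x2(\phi(\xi)-\frac\kappa2)$ on $\mathcal X=[0,1]$, the robust decision of every valid ambiguity set has regret at least $\kappa/8$ under $P_0$.*

*Proof.* Any nonnegative function $1+\sum_it_i\chi_i$ is the density, relative to $P_0$, of a zero-mean error law. One observation then has density $1+\sum_it_i\psi_i$ relative to its law under $P_0$. By (H1),

$$\mathbb E_0\psi_j^2\le\frac1S+\eta^2\le\frac{17}{16S}.\tag{A.5}$$

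(i) We use Assouad's method (see Tsybakov, 2009). Let $t=1/(2V\sqrt S)$, and call $b$ *good* if it satisfies the inequality in (H3). For good $b$, use the error density $1+t\sum_ib_i\chi_i$, which is at least $1/2$. The conditional mean of $\phi$ at $j$ is

$$g_j(b)=tb_j\kappa_j+\zeta_j(b),\qquad\zeta_j(b):=t\sum_{i\ne j}b_i\,\mathbb E_0[\psi_i\phi\mid Z=j].$$

The term $\zeta_j$ does not depend on $b_j$. By (H1), the average of $|\zeta_j|$ over all sign vectors is at most $t\eta\sqrt S=t\kappa/4$.

Let $b,b'$ be good and differ only at $j$. The loss of decision $x$ at $j$ under $b$ is $|g_j(b)|+xg_j(b)\ge0$. Its losses under $b$ and $b'$ sum to at least

$$|g_j(b)-g_j(b')|-|g_j(b)+g_j(b')|\ge2t\kappa-2|\zeta_j(b)|.$$

By (A.5), the chi-square divergence between the two laws of one observation is at most $8t^2\mathbb E_0\psi_j^2\le9t^2/S$. The Kullback–Leibler divergence between the sample laws is therefore at most $9N/(4V^2S^2)<1/2$, and their TV distance is at most $1/2$. Hence the two *expected* losses at $j$ sum to at least $t\kappa-|\zeta_j(b)|$.

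Assign expected loss zero to vectors that are not good. At least $3/4$ of the vectors are good and remain good when coordinate $j$ is flipped. The expected loss at $j$, averaged over all $b$, is thus at least

$$\tfrac12\big(\tfrac34t\kappa-\tfrac14t\kappa\big)=t\kappa/4.$$

Averaging over $j$ shows that some good $b$ has regret at least $t\kappa/4=\kappa/(8V\sqrt S)$.

(ii) Here $U_N(x,j)=xU_N(1,j)$. Under the error density $1+\chi_j$, the expected cost of $x=1$ at $j$ is at least $\kappa/4$. Validity gives $U_N(1,j)>0$ with probability at least $3/4$ under this law.

By (A.5), the Kullback–Leibler divergence of this sample law from the one under $P_0$ is at most $1/8$. Their TV distance is at most $1/4$. So under $P_0$, with probability at least $1/2$, we have $U_N(1,j)>0$, and the unique robust decision is $x=0$. The true cost under $P_0$ is $-x\kappa/4$, so this decision loses $\kappa/4$. This holds for every $j$. □

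### Appendix A.5. Proofs of Theorem 3 and Theorem 5(i)

The next lemma is a form of the construction of Barrington et al. (1994) and Grolmusz (2000). We include its proof.

**Lemma 2.** *For $n\ge2$ and $S=2^n$, there are $k\le(n+1)^{3\sqrt n}$, distinct vectors $u^1,\dots,u^S\in\{0,1\}^k$, and vectors $v^j,w^j\in\{0,\dots,5\}^k$, $j\in[S]$, such that, modulo 6:*

*(a) $\langle u^j,v^j\rangle\equiv0$ and $\langle u^j,w^j\rangle\equiv1$ for all $j$;*

*(b) if $i\ne j$, then $\langle u^i,v^j\rangle\equiv3$ or $\langle u^i,w^j\rangle\equiv3$.*

*Proof.* Identify $[S]$ with $\{0,1\}^n$, and let $t=t(i,j)$ be the Hamming distance. For $p\in\{2,3\}$, let $q_p$ be the smallest power of $p$ exceeding $\sqrt n$. Then $q_p\le3\sqrt n$ and $q_2q_3>n$. Define

$$A_p(t)=\binom{t+q_p-1}{q_p-1}.$$

By Lucas's theorem, $A_p(t)$ is 1 modulo $p$ if $q_p$ divides $t$, and 0 modulo $p$ otherwise.

For fixed $j$, $t$ is affine in the bits of $i$. The integer-valued functions $3-3A_2(t)$ and $3-2A_3(t)$ therefore have multilinear expansions in those bits of degree at most $3\sqrt n$. Their coefficients are integers, by Möbius inversion. Let $u^i$ list the values at $i$ of all multilinear monomials of degree at most $3\sqrt n$. Let $v^j$ and $w^j$ be the two coefficient vectors, reduced modulo 6.

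The case $t=0$ gives (a). If $1\le t\le n$, at least one of $q_2,q_3$ does not divide $t$, which gives (b). The $u^i$ are distinct because they include the bits of $i$. □

*Proof of Theorem 3 and Theorem 5(i).* Take the vectors of Lemma 2, with $n$ to be chosen, and set

$$\omega^i=\frac\pi3u^i,\qquad\kappa=\frac14\Big(\frac{\sqrt3}2\Big)^r,\qquad\eta=\frac\kappa{4\sqrt S}.$$

For a sufficiently large constant $C_r\ge10r$, depending only on $r$, put

$$R=C_r\sqrt k\,\eta^{-1/r},\qquad R_1=R\Big(\sqrt k+\sqrt{2\log(8/\eta^2)}\Big).$$

*Construction.* Let $y$ have the law $\mathcal N(0,R^2I_k)$ conditioned on $\|y\|\le R_1$. By Gaussian concentration, the conditioning changes the law by at most $\eta^2/8$ in TV distance. Let $s=(s_1,s_2)$ be two independent fair signs, independent of $y$. Let $J=(B_1,B_2)$ have independent $\operatorname{Binomial}(r,1/2)$ coordinates. In dimension $d_\xi=2k+2$, define

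$$\varepsilon=\Big(\frac y{2R_1},\,0,\,\frac s2\Big),\qquad f_{(B_1,B_2)}(j)=\Big(\frac{B_1v^j+B_2w^j}{2R_1},\,\frac{u^j}{2\sqrt k},\,0\Big).$$

Both lie in $\mathbb B$, since $\|B_1v^j+B_2w^j\|\le10r\sqrt k\le R_1$. Let $P_0$ be the law of $\varepsilon$, and set

$$\chi_i=s_1s_2\cos\langle\omega^i,y\rangle.$$

The error is centered. The factor $s_1s_2$ gives $\mathbb E_0\chi_i=0$ and $\mathbb E_0[\varepsilon\chi_i]=0$.

The outcome determines $j$, $s$ and $Y=y+B_1v^j+B_2w^j$. On possible outcomes, define

$$\phi(\xi)=s_1s_2\cos\big(\langle\omega^j,Y\rangle-r\pi/6\big).$$

Outcomes with different $(j,s)$ are at distance at least $1/(2\sqrt k)$. For fixed $(j,s)$, the Lipschitz constant of $\phi$ is at most $2R_1\|\omega^j\|$. Thus $\phi$ is $L$-Lipschitz with $L=4\sqrt kR_1$. Extend it to $\mathbb R^{d_\xi}$ with the same constant and clip it to $[-1,1]$.

*Verification of (H1).* Let $i\ne j$, and first take $y$ unconditioned, with Gaussian density $p$. By Lemma 2(b), one of the two shifts has phase $-1$ at frequency $\omega^i$. Suppose it is $v=v^j$; the other case is symmetric.

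Given $Z=j$, the outcome is a function of $(y+B_1v,B_2,s)$. Conditioning on this triple can only increase the second moment of a conditional expectation. The density of $y+B_1v$ at $y'$ is at least $2^{-r}p(y')$. The product of this density with $\mathbb E[e^{\mathrm i\langle\omega^i,y\rangle}\mid y+B_1v=y']$ has modulus

$$2^{-r}\Big|\sum_{a=0}^r(-1)^a\binom rap(y'-av)\Big|.$$

Put $\theta=\|v\|^2/R^2\le25k/R^2\le1$. Since $\int p(y'-av)p(y'-a'v)/p(y')\,\mathrm dy'=e^{aa'\theta}$, the second moment in (H1) is at most

$$\sum_{a,a'=0}^r(-1)^{a+a'}\binom ra\binom r{a'}e^{aa'\theta}=\sum_{m\ge0}\frac{\theta^m}{m!}\Big(\sum_{a=0}^r(-1)^a\binom raa^m\Big)^2.$$

The inner sum vanishes for $m<r$, so this is at most $4^re^{r^2}\theta^r$. For large enough $C_r$, it is at most $\eta^2/2$.

To restore the conditioning, note that the second moment equals

$$\max_{|g|\le1}\mathbb E\big[2\chi_ig(\xi)-g(\xi)^2\mid Z=j\big].$$

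The integrand lies in $[-3,1]$, so conditioning $y$ changes the maximum by at most $4\cdot\eta^2/8$. This proves (H1).

*Verification of (H2).* The signs give $\mathbb E_0[\phi\mid Z=j]=0$. By Lemma 2(a),

$$\langle\omega^j,Y\rangle\equiv\langle\omega^j,y\rangle+\pi B_2/3\pmod{2\pi}.$$

Also $\mathbb Ee^{\mathrm i(\pi B_2/3-r\pi/6)}=(\sqrt3/2)^r$. Hence

$$\kappa_j=(\sqrt3/2)^r\,\mathbb E_0\cos^2\langle\omega^j,y\rangle.$$

The last expectation is at least $1/2$ for a centered Gaussian, and so at least $1/4$ after conditioning. Thus $\kappa_j\ge\kappa$.

*Verification of (H3).* The function $\sum_ib_i\cos\langle\omega^i,y\rangle$ is 6-periodic in each coordinate and $2kS$-Lipschitz in the maximum norm. A grid of $(6kS)^k$ points therefore determines its supremum norm to within 1. Hoeffding's inequality and a union bound give (H3) with $V=O(\sqrt{k\log(kS)})$.

*Choice of $n$.* For Theorem 3, take $n=\lceil\frac12\log_2N\rceil$. Then $k\le\exp(O(\sqrt{\log N}\log\log N))$, $V=N^{o(1)}$ and $L=N^{1/(4r)+o(1)}$. Lemma 1(i) gives regret at least $N^{-1/4-o(1)}$.

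For Theorem 5(i), take $n=\lceil\log_2(16N)\rceil$. The bound on $k$ has the same form, and $L=N^{1/(2r)+o(1)}$. Lemma 1(ii) gives regret at least $\kappa/8=(\sqrt3/2)^r/32$. □

### Appendix A.6. Proofs of Theorem 4 and Theorem 5(ii)

*Proof.* Let $d_\xi=2n$ with $n\ge2$, and index the coordinates by $[n]\times\{0,1\}$. Let $Z$ be uniform on $\{0,1\}^n$, so $S=2^n$. For a covariate $j$, put $A_j=\{(l,j_l):l\in[n]\}$.

Let $f_1(j)$ equal $1/\sqrt{d_\xi}$ on $A_j$ and $-1/\sqrt{d_\xi}$ elsewhere. Under $P_0$, let $\varepsilon=y/(2\sqrt{d_\xi})$, with $y$ uniform on $\{-1,1\}^{d_\xi}$. After projection onto the orthant, coordinate $a$ of the outcome equals $(2+y_a)/(2\sqrt{d_\xi})$ if $a\in A_j$, and zero otherwise. The outcome thus reveals exactly $j$ and $(y_a)_{a\in A_j}$.

Set $\chi_i=\prod_{a\in A_i}y_a$. Since $n\ge2$, both $\mathbb E_0\chi_i$ and $\mathbb E_0[\varepsilon\chi_i]$ vanish. If $i\ne j$, then $A_i$ contains a coordinate outside $A_j$, so $\psi_i=0$ on $\{Z=j\}$. This gives (H1).

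On outcomes from covariate $j$, define $\phi=\chi_j$. Then (H2) holds with $\kappa=1$. Distinct outcomes are at distance at least $1/(2\sqrt{d_\xi})$, so $\phi$ extends to a $4\sqrt{d_\xi}$-Lipschitz function into $[-1,1]$. Hoeffding's inequality over the $2^{2n}$ error values gives (H3) with $V=4\sqrt n$.

For $n=\lceil\frac12\log_2N\rceil$, we have $\sqrt N\le S\le2\sqrt N$, and Lemma 1(i) gives Theorem 4. If $N\le2^{n-4}$, Lemma 1(ii) gives Theorem 5(ii). □

### Appendix A.7. Proof of Corollary 1

*Proof.* Both exponents are nondecreasing in $M$, because candidates may be repeated. For every $\delta>0$, $\Lambda\le C_\delta DN^\delta$. Hence Theorem 1 bounds both exponents by 4, and Theorem 2 gives $\alpha(2)\le2$.

For $\alpha(1)\ge2$, take $f_1=0$, $\mathcal X=[-1,1]$, and $c(x,\xi)=x\xi$ with $\xi$ clipped to $[-1,1]$. Consider the two error laws on $\{-1,1\}$ with means $\pm1/(4\sqrt N)$. Their sample laws have TV distance at most $1/2$, and the losses of any decision under them sum to $1/(2\sqrt N)$. One of the two regrets is therefore at least $1/(8\sqrt N)$.

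The problems of Theorem 3 with $r=1$, and those of Theorem 4, have $D=N^{o(1)}$ and minimax regret at least $N^{-1/4-o(1)}$. Let $\epsilon$ be half of this lower bound. For any $C$ and any $a<4$,

$$CD^C\epsilon^{-a}=N^{a/4+o(1)}\le N$$

for large $N$. So $a$ is not achievable, which gives $\alpha(4)\ge4$ and $\alpha^{\rm proj}(1)\ge4$. □
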